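\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Tc{\mathcal{T}}
\def\eps{\epsilon}
\def\fB{f_{\mathrm B}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Sharp Attack Threshold for PGD Adversarial Training:\\ When Its Continuous-time Approximation Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training replaces the worst-case perturbation by $K$ projected gradient (PGD) steps of size $\eta_I$. When the radius $\eps$ is small, all attacks with $K\eta_I\ge\eps$ lead formally to the same gradient flow. This paper shows that they fall into two classes, separated by an explicit threshold that does not depend on the data. The setting is $\ell_2$ attacks without random start, logistic loss, smooth data distributions, and kernel stochastic gradient descent with a bandwidth of order $\eps$. Above the threshold, training follows the flow and comes within $o(\eps^2)$ of the least robust risk of any measurable classifier. Below it, the sampling noise grows into oscillations. The excess robust risk then reaches $\eps^{1+o(1)}$, far more than without adversarial training, while the training loss falls below the least robust risk. One step is always below the threshold, and two steps longer than $\eps$ are above it. For $\eta_I=\eps/N$ and $N\to\infty$, the critical value of $K\eta_I/\eps$ tends to $1.1966\ldots$.
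\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} fits a model to inputs that have been perturbed against it. The perturbation is computed by a few steps of projected gradient ascent, whose number $K$ and size $\eta_I$ are chosen by rules of thumb. The choice matters. With too cheap an attack, the training loss can keep improving while robustness is lost, a failure known as catastrophic overfitting \cite{wong,AF}.

Gu, Guo and Li \cite{GGL} ask how these hyper-parameters affect training, and approach the question in continuous time. For a fixed smooth model they approximate the iterates by a stochastic differential equation. Its drift is the gradient of the loss plus a penalty on input gradients, which is their explanation of robustness. They also observe that $K$ and $\eta_I$ act through the product $K\eta_I$.

This picture suggests that once the attack can reach the boundary of the ball, further steps add nothing. Indeed, the attack is then exact on affine classifiers and nearly exact on smooth ones. But the classifier is being trained, and it need not stay smooth. Which attacks keep it on the gradient flow, and so deliver the robustness that the flow promises?

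\paragraph{Our work}
We answer this question for a nonparametric model, apart from the boundary case. To each step-size schedule we attach a cosine polynomial $m$.
\begin{itemize}
\item If $\inf m>0$, stochastic adversarial training follows the gradient flow over polynomially long times, and its true robust risk approaches the optimum over all classifiers (Theorem~\ref{thm:above}). The accuracy of the attack along the trajectory is proved, not assumed.
\item If $\inf m<0$, the same algorithm leaves the flow almost at once, even when started at a nearly optimal classifier. It becomes less robust than the standard Bayes classifier, while its training loss reports an improvement (Theorem~\ref{thm:below}).
\end{itemize}
For constant steps $\eta_I=a\eps$, the condition $\inf m>0$ reads
\[
(1+a)^{K-\lceil 1/a\rceil}>1+c(a),
\]
where $c(a)\in(0,1]$ is explicit (Corollary~\ref{cor}). It involves neither the distribution, nor the dimension, nor the bandwidth constant of the kernel.

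The mechanism is a lag in space. The attack reads gradients along its path, whereas the learner is updated at the end of the path. Suppose the classifier carries a small ripple. An exact adversary steers the examples of each class to the places where the ripple hurts them, and the update flattens it. An adversary that reads the ripple half a wavelength too early steers them to the opposite places, and the update amplifies it. Only the steps taken after the attack has reached the boundary are free of lag, and the threshold says how many of these are needed.

\paragraph{Related works}
The convergence results of \cite{sinha,wang} assume a strongly concave inner problem and bound stationarity in terms of the inner error. Gao et al.\ \cite{gao} allow any attack, but control only the loss against that attack. Theorem~\ref{thm:below} shows that this loss can mislead even at a vanishing radius. Li and Telgarsky \cite{LT} reach the optimal adversarial test error with an exact adversary. Kernel models are studied in \cite{fu,zhangli}, high-dimensional linear models in \cite{sabelli}, and large outer learning rates in \cite{feng}. The small-radius limit of the exact problem is related to gradient penalties in \cite{simon} and to curvature flows in \cite{GTM,BLS}; the scheme of \cite{BLS} also starts from the Bayes classifier. Andriushchenko and Flammarion \cite{AF} traced catastrophic overfitting to a loss of local linearity, and found a high-frequency filter responsible for it in a small network. See \cite{pan} for recent measurements. We know of no earlier sharp condition on $(K,\eta_I)$ for reaching the robust optimum.

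Instability caused by an interaction kernel whose Fourier transform changes sign is familiar from nonlocal population models \cite{BNPR}, and Rout \cite{rout} gives a reaction--diffusion view of generator--discriminator training. Our passage from linear to nonlinear instability follows the general scheme of Guo and Strauss \cite{GS} and Grenier \cite{grenier}.

\paragraph{Organization}
Section~\ref{sec:setting} describes the algorithm. Section~\ref{sec:approx} derives the flow and the threshold, and states the two theorems. Section~\ref{sec:compare} compares step-size rules and discusses the scope of the results. Section~\ref{sec:proof} contains the proofs.

\paragraph{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\sgn\xi=\xi/|\xi|$ and $\sgn 0=0$. The map $\Pi_\eps$ projects onto $\{|\delta|\le\eps\}$.
\item $\phi(t)=\log(1+e^{-t})$ and $\sigma(t)=1/(1+e^{-t})$, so that $\phi'(t)=-\sigma(-t)$.
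\item $\|\psi\|_{C^j}=\max_{i\le j}\|\nabla^i\psi\|_\infty$, and $C_b^\infty$ is the set of functions for which all these norms are finite.
\item $\lambda(D)$ is the Fourier multiplier with symbol $\lambda(\xi)$.
\item The radius $\eps$ is always small enough. The constants $c,C>0$ and those in $O(\cdot)$ may depend on all fixed parameters, but not on $\eps$, time or position.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Let $d\ge2$, and let $(x,y)\in\R^d\times\{\pm1\}$ have joint density $\rho_y(x)$. Put $\rho=\rho_++\rho_-$. The robust risk of $f:\R^d\to\R$ and its least value are
\[
R_\eps(f)=\E\sup_{|\delta|\le\eps}\phi\big(yf(x+\delta)\big),\qquad R_\eps^*=\inf_{f\text{ Borel}}R_\eps(f).
\]
The standard risk $R_0$ is minimized by the Bayes logit $\fB=\log(\rho_+/\rho_-)$.

\begin{Assumption}\label{ass}
The functions $\log\rho_\pm$ are smooth, their derivatives of each order $j\ge1$ are bounded, and $\inf|\nabla\fB|>0$.
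\end{Assumption}

This assumption is in force throughout. An example is $\rho_y=\sigma(y\fB)\rho$ with $\rho\propto\exp(-\sqrt{1+|x|^2})$ and $\fB=x_1+\sin x_2$. Define
\[
u=\sgn\nabla\fB,\quad P=I-uu^T,\quad w=\frac{\rho_+\rho_-}{\rho},\quad W=\frac{w}{|\nabla\fB|},\quad
\Gamma=\frac{2\dv(\sqrt{\rho_+\rho_-}\,u)}{\sqrt{\rho_+\rho_-}}.
\]
Then $\Gamma\in C_b^\infty$. The functions $\rho_\pm,w,W$ are bounded and integrable, and their logarithms have bounded derivatives of each order $j\ge1$. We write $\|e\|_w^2=\int w|e|^2$, and often use
\begin{equation}\label{eq:balance}
\rho_y\,\sigma(-y\fB)=w\quad(y=\pm1),\qquad \rho\,\sigma'(\fB)=w.
\end{equation}

The model must be able to resolve the scale of the perturbation. Fix any $b>0$, let $G$ be the density of $\mathcal N(0,b^2I)$, and put $G_\eps=\eps^{-d}G(\cdot/\eps)$. Let $\Hc$ be the reproducing kernel Hilbert space of $G_\eps$, with $\|e\|_\Hc^2=(2\pi)^{-d}\int|\hat e(\xi)|^2/\hat G(\eps\xi)\,d\xi$. The Fourier representation gives, for each $j\ge0$,
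\begin{equation}\label{eq:rkhs}
\|\nabla^je\|_\infty\le C\eps^{-d/2-j}\|e\|_\Hc,\qquad \|\nabla^je\|_{L^2}\le C\eps^{-j}\|e\|_\Hc,\qquad \|G_\eps*r\|_\Hc\le\|r\|_{L^2}.
\end{equation}

Algorithm~\ref{alg} is stochastic gradient descent in $\Hc$ on adversarial examples. The attack is the usual normalized $\ell_2$ version of PGD, started at $\delta=0$. Its steps have lengths $a_0\eps,\dots,a_{K-1}\eps$, where the numbers $a_k>0$ are fixed and $\sum_ka_k\ge1$. Training starts near the outcome of standard training. The choice $g=0$ is allowed.

\begin{algorithm}[ht]
\caption{\textbf{PGD adversarial training of a kernel model}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: schedule $(a_k)$, function $g\in C_b^\infty$, learning rate $\eta=\eps^p$ with $p>2d+5$ fixed.
\STATE \textbf{Initialize}: $f_0=\fB+\eps g$.
\FOR{$n=0,1,2,\dots$}
\STATE Draw a fresh sample $(x,y)$ and set $\delta_0=0$.
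\FOR{$k=0,\dots,K-1$}
\STATE $\delta_{k+1}=\Pi_\eps\big(\delta_k-y\,a_k\eps\,\sgn\nabla f_n(x+\delta_k)\big)$
\ENDFOR
\STATE Set $z=x+\delta_K$ and record the training loss $\ell_n=\phi(yf_n(z))$.
\STATE $f_{n+1}=f_n+\eta\,y\,\sigma(-yf_n(z))\,G_\eps(\cdot-z)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For an attack on a general function $f$, write $z_k=x+\delta_k$ and $z=z_K$. Define the signed measure $F(f)$ and the drift $V(f)$ by
\[
\langle F(f),e\rangle=-\E\big[y\,\sigma(-yf(z))\,e(z)\big],\qquad V(f)=-G_\eps*F(f).
\]
The conditional mean of $f_{n+1}-f_n$ is $\eta V(f_n)$, and $\langle V(f),e\rangle_\Hc=-\langle F(f),e\rangle$. Iteration $n$ corresponds to time $t=n\eta$.

\section{Continuous-time Approximation and Its Threshold}\label{sec:approx}

For a constant $C_1$, let $\Sc$ be the convex set of smooth classifiers
\[
\Sc=\{f\in C^2:\ \|f-\fB\|_{C^1}\le C_1\eps,\ \|\nabla^2f\|_\infty\le C_1\}.
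\]
The lemmas below hold for every fixed $C_1$.

\subsection{First Step: Response of the Attack}

Define positions $s_k$ and weights $\nu_k$ by
\[
s_0=0,\qquad s_{k+1}=\frac{s_k+a_k}{\max(1,s_k+a_k)},\qquad \nu_k=a_k\prod_{j=k}^{K-1}\frac1{\max(1,s_j+a_j)}.
\]
Unrolling the recursion gives $\sum_{k<K}\nu_k=s_K=1$.

\begin{Lemma}\label{lem:attack}
Let $f\in C^2$, and suppose that $\omega=\eps+\|\nabla f-\nabla\fB\|_\infty+\eps\|\nabla^2f\|_\infty$ is small enough. Then
\[
z_k=x-y\eps\big(s_ku(x)+O(\omega)\big),\qquad D_xz_k=I+O(\omega).
\]
The derivative of $z$ with respect to $f$, in a direction $e$ with $\|e\|_{C^2}<\infty$, is
\[
z'=-y\eps\sum_{k<K}M_k\nabla e(z_k),\qquad\text{where}\quad M_k=\frac{\nu_kP(x)}{|\nabla\fB(x)|}+O(\omega),\quad M_k\nabla f(z_k)=0.
\]
\end{Lemma}

So the attack gives weight $\nu_k$ to a gradient read at distance $(1-s_k)\eps$ before its end point. The threshold is determined by the cosine transform of these lags:
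\begin{equation}\label{eq:m}
m(\xi)=\sum_{k<K}\nu_k\cos\big((1-s_k)\xi\big),\qquad m_*=\inf_{\xi\in\R}m(\xi).
\end{equation}

\subsection{Second Step: The Gradient Flow}

We first describe the robust risk near $\fB$.

\begin{Lemma}\label{lem:risk}
Let $f=\fB+\psi$.
\begin{enumerate}
\item[(a)] If $f\in\Sc$, then $R_\eps(f)-R_\eps^*=\frac12\|\psi-\eps\Gamma\|_w^2+O(\eps^3)$.
\item[(b)] If $\|\nabla^j\psi\|_\infty\le C_1\eps^{1-j}$ for $j=0,1,2$, then $R_\eps(f)-R_\eps(\fB)\ge c\eps\|P\nabla\psi\|_w^2-C\eps^2$.
\end{enumerate}
\end{Lemma}

Thus $\fB+\eps\Gamma$ is optimal up to $O(\eps^3)$, and standard training has excess robust risk $\frac12\eps^2\|\Gamma\|_w^2+O(\eps^3)$. Here $\Gamma\not\equiv0$, as one sees by testing $\dv(\sqrt{\rho_+\rho_-}\,u)$ against $\tanh\fB$. The $L^2$ gradient flow of $\frac12\|\psi-\Gamma\|_w^2$ started at $g$ is
\begin{equation}\label{eq:flow}
\psi_t=\Gamma+e^{-wt}(g-\Gamma).
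\end{equation}
This is also the first-order term in $\eps$ of the gradient flow of the penalized risk $R_0(f)+\eps\,\E|\nabla_x\phi(yf(x))|$. It plays the role of the gradient flow in \cite{GGL}.

\begin{Lemma}\label{lem:flow}
For every schedule there are deterministic functions $\bar f(t)\in f_0+\Hc$, $t\ge0$, such that $\bar f(0)=f_0$,
\[
\|\bar f(t)-\fB-\eps\psi_t\|_{C^2}\le C\eps^2,
\]
and
\[
\bar f(t+\eta)=\bar f(t)+\eta V(\bar f(t))-\eta\,G_\eps*r_t,\qquad |r_t|\le C\eta w.
\]
\end{Lemma}

Since $p$ is arbitrary, every schedule is consistent with a smooth evolution to all orders in $\eps$. No expansion in $\eps$ around a smooth classifier detects the threshold. What is at stake is the stability of $\bar f$.

\subsection{Third Step: Convergence Above the Threshold}

\begin{Lemma}\label{lem:mono}
Suppose $m_*>0$, and fix $M>0$. If $f,f+e\in\Sc$ and $e\in\Hc$, then
\[
\langle F(f+e)-F(f),e\rangle\ge\tfrac12\|e\|_w^2-\eps^M\|e\|_\Hc^2.
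\]
\end{Lemma}

\begin{Theorem}[Convergence]\label{thm:above}
Suppose $m_*>0$. With probability at least $1-C\eps$, the following hold for all $n$ with $t=n\eta\le\eps^{2d+5-p}$:
\[
\|f_n-\fB-\eps\psi_t\|_\infty\le C\eps^2,\qquad
R_\eps(f_n)-R_\eps^*=\frac{\eps^2}2\int we^{-2wt}(g-\Gamma)^2\,dx+O(\eps^3).
\]
\end{Theorem}

The horizon tends to infinity, so the final excess risk is $o(\eps^2)$ by dominated convergence. If $\int\sqrt w<\infty$, the integral is $O(t^{-1/2})$, and for $p\ge2d+7$ the final excess risk is $O(\eps^3)$.

\subsection{Fourth Step: Instability Below the Threshold}

A ripple $e^{i\xi\cdot x/\eps}$ located near $x_0$ grows at rate $\lambda(x_0,\xi)/\eps$, where
\begin{equation}\label{eq:symbol}
\lambda(x_0,\xi)=-2W(x_0)\,\hat G(\xi)\,|P(x_0)\xi|^2\,m\big(u(x_0)\cdot\xi\big).
\end{equation}
The next lemma makes this precise. Put $\Lambda=\sup_{x_0,\xi}\lambda(x_0,\xi)$. As $d\ge2$, we have $\Lambda>0$ exactly when $m_*<0$.

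\begin{Lemma}\label{lem:frozen}
Let $f\in\Sc$ and $e(x)=\eps E(x/\eps)$, with $\|E\|_{C^2}$ small enough. For every $x_0=\eps X_0$, the function
\[
X\mapsto\big[V(f+e)-V(f)\big](\eps X)-\lambda(x_0,D)E(X)
\]
and its first two derivatives are bounded at $X$ by $C\|E\|_{C^2}\big(\|E\|_{C^2}+\eps(1+|X-X_0|)\big)$.
\end{Lemma}

\begin{Theorem}[Instability]\label{thm:below}
Suppose $m_*<0$, and fix $\gamma\in(0,1)$. There is a deterministic $n_*$, with
\[
n_*\eta=\frac{2(p-d-1)-\gamma}{4\Lambda}\,\eps\log\frac1\eps+O(\eta),
\]
such that, with probability tending to one as $\eps\to0$,
\[
R_\eps(f_{n_*})\ge R_\eps^*+\eps^{1+\gamma}\qquad\text{and}\qquad \frac1{n_*}\sum_{n<n_*}\ell_n\le R_\eps^*-\eps^{1+\gamma}.
\]
\end{Theorem}

No perturbation is planted, since the sampling noise of the algorithm supplies it. The theorem applies to the nearly optimal start $g=\Gamma$. Lowering the learning rate by a power of $\eps$ only delays the event by a constant factor in $t$. The whole cost of the adversary, $R_\eps^*-R_0^*$, is $O(\eps)$, so the exponent $1$ is the natural scale of the damage. The two inequalities are the two signs of catastrophic overfitting: the true robust risk rises, and the training loss falls to a level that no classifier can attain against an exact adversary.

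\section{Comparison Between Step-size Rules}\label{sec:compare}

\subsection{Constant Steps}

\begin{Corollary}\label{cor}
Let $\eta_I=a\eps$ be the size of every step, let $N=\lceil1/a\rceil\le K$, and put
\[
c(a)=-\inf_{\xi\in\R}\frac1N\sum_{k<N}\cos\big((1-ka)\xi\big).
\]
Theorem~\ref{thm:above} applies if $(1+a)^{K-N}>1+c(a)$, and Theorem~\ref{thm:below} applies if $(1+a)^{K-N}<1+c(a)$. Moreover:
\begin{enumerate}
\item[(i)] $0<c(a)\le1$. Hence $K=N$ is always unstable, and $(1+a)^{K-N}>2$ always gives convergence.
\item[(ii)] $c(a)=1$ if $a\ge1$ or if $a$ is irrational.
\item[(iii)] $c(1/N)\to c_\infty=-\min_\xi\frac{\sin\xi}{\xi}=0.2172\ldots$ as $N\to\infty$.
\end{enumerate}
As $a\to0$, the critical value of $K\eta_I/\eps$ therefore tends to $1+\log(1+c_\infty)=1.1966\ldots$ along $a=1/N$, and to $1+\log2=1.6931\ldots$ along irrational $a$.
\end{Corollary}

\begin{proof}
Put $q=(1+a)^{-(K-N)}$. For $k<N$ we have $s_k=ka$ and $\nu_k=q/N$. The remaining weight $1-q$ has $s_k=1$. Hence $m_*=1-q-qc(a)$, which gives the criterion.

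The cosine sum has nonzero frequencies, so its mean is zero, and it equals $1$ at $\xi=0$. This proves (i). If $a\ge1$, the sum is $\cos\xi$. At $\xi=2\pi j/a$, $j\in\mathbb Z$, every term equals $\cos(2\pi j/a)$, and these values approach $-1$ when $a$ is irrational. This proves (ii). For $a=1/N$, the normalized sum is even and $2\pi N$-periodic, and it equals
\begin{equation}\label{eq:dirichlet}
\frac{\sin\big(\xi+\xi/(2N)\big)}{2N\sin\big(\xi/(2N)\big)}-\frac1{2N}.
\end{equation}
This converges locally uniformly to $\sin\xi/\xi$, and on $(0,\pi N]$ it is at most $\pi/(2\xi)+1/(2N)$ in absolute value. This proves (iii).
\end{proof}

\subsection{Comparison through Examples}

One step is unstable whatever its length. Two steps of length $\eta_I>\eps$ converge. So two gradient evaluations per example are necessary and sufficient within this family of attacks.

For $\eta_I=\eps/2$ we have $c(1/2)=9/16$, so $K\le3$ is unstable and $K\ge4$ converges. For $\eta_I=\eps/4$, formula \eqref{eq:dirichlet} gives $3/8\le c(1/4)\le1/2$, so $K=4,5$ are unstable and $K\ge6$ converges.

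The product $K\eta_I$ alone does not decide the outcome. Consider the common rule $\eta_I=2.5\eps/K$. It converges for $K=2$. It also converges for every $K\ge4$, because $K-N=\lfloor3K/5\rfloor>1/a$. It is unstable for $K=1$, and also for $K=3$, where $m(5\pi)=\frac5{11}-\frac3{11}\big(1+\frac{\sqrt3}2\big)<0$.

\subsection{Scope}

The results are asymptotic in $\eps$, with the dimension, the schedule and $b$ fixed. The sign of $m_*$ does not depend on $b$, but the rate $\Lambda$ does. In particular, the dependence of $c(a)$ on the arithmetic of $a$ comes from ripples at the scale of a single step or finer, and these grow very slowly unless the kernel resolves that scale.

We do not treat the boundary case $m_*=0$, random starts, $\ell_\infty$ attacks or reuse of samples. Theorem~\ref{thm:below} describes the onset of the failure, and makes no claim about the iterates after step $n_*$. There is no conflict with the approximation theorem of \cite{GGL}, which keeps the model fixed as the perturbation shrinks, and whose attack is unnormalized and penalized.

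\section{Proofs of Key Results}\label{sec:proof}

We use the following observation repeatedly. If $T(x)=x+O(\eps)$ and $DT=I+O(\eps)$, then $T$ is a diffeomorphism of $\R^d$ and
\begin{equation}\label{eq:change}
\int w(x)\,\psi(T(x))\,dx=\int w(x)\,\psi(x)\,(1+O(\eps))\,dx.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:attack}}
Write $\delta_k=-y\eps\Delta_k$. Note that $\nabla f=\nabla\fB(x)+O(\omega)$ on the ball of radius $\eps$ around $x$. If $a_0+\dots+a_k\le1$, the projection in step $k$ is idle by the triangle inequality. Otherwise $s_k+a_k>1$. By induction, the point to be projected is $-y\eps((s_k+a_k)u(x)+O(\omega))$, which then lies outside the ball. Hence $\Delta_k=s_ku(x)+O(\omega)$ and
\begin{equation}\label{eq:rec}
\Delta_{k+1}=\pi_k\big(\Delta_k+a_k\sgn\nabla f(x-y\eps\Delta_k)\big),
\end{equation}
where $\pi_k$ is the identity in the first case and $\sgn$ in the second. The case depends only on the schedule, and all arguments of $\sgn$ stay away from zero. So we may differentiate \eqref{eq:rec}.

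Differentiating in $x$ gives $D_x\Delta_k=O(\|\nabla^2f\|_\infty)$, and so $D_xz_k=I+O(\omega)$. Differentiating in $f$ gives
\[
\Delta_{k+1}'=D\pi_k\big[(I+O(\omega))\Delta_k'+a_k\,D\!\sgn(\nabla f(z_k))\,\nabla e(z_k)\big],\qquad\Delta_0'=0.
\]
The matrix $D\!\sgn(\nabla f(z_k))$ annihilates $\nabla f(z_k)$ and equals $P(x)/|\nabla\fB(x)|+O(\omega)$. Also $D\pi_kP(x)=P(x)/\max(1,s_k+a_k)+O(\omega)$. Unrolling the recursion proves the lemma.\qed

\paragraph{Proof of Lemma~\ref{lem:risk}}
(a) Let $f\in\Sc$, $u=u(x)$ and $|v|\le1$. Then $u\cdot(v-u)\le-|v-u|^2/2$, and $\nabla f(x+\eps u)=|\nabla\fB(x)|u+O(\eps)$. By Taylor's formula,
\[
f(x+\eps v)-f(x+\eps u)\le-c\eps|v-u|^2+C\eps^2|v-u|\le C\eps^3.
\]
The same argument applies to $-f$ at $x-\eps u$. Hence
\[
R_\eps(f)=\tilde R(f)+O(\eps^3),\qquad\text{where}\quad\tilde R(f)=\E\,\phi\big(yf(x-y\eps u(x))\big).
\]
Now $\tilde R$ is the standard risk for the densities $\tilde\rho_y$ of $x-y\eps u(x)$. A change of variables gives $\tilde\rho_y/\rho_y=1+y\eps\dv(\rho_yu)/\rho_y+O(\eps^2)$ in $C^2$. Since $\sum_y\dv(\rho_yu)/\rho_y=\Gamma$, the minimizer of $\tilde R$ is
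\[
\tilde f=\log(\tilde\rho_+/\tilde\rho_-)=\fB+\eps\Gamma+O(\eps^2)\quad\text{in }C^2.
\]
As $R_\eps\ge\tilde R$ for all Borel functions, $\tilde R(\tilde f)\le R_\eps^*\le R_\eps(\tilde f)=\tilde R(\tilde f)+O(\eps^3)$. Finally, expanding $\tilde R$ at its minimizer and using \eqref{eq:balance} gives $\tilde R(f)-\tilde R(\tilde f)=\frac12(1+O(\eps))\|f-\tilde f\|_w^2$.

(b) Let $B_x$ be the closed ball of radius $\eps$ around $x$. Convexity of $\phi$ and \eqref{eq:balance} give
\[
R_\eps(f)\ge R_0(\fB)+\int w\Big(\max_{B_x}f-\min_{B_x}f\Big)dx.
\]
Taylor's formula gives $R_\eps(\fB)=R_0(\fB)+2\eps\int w|\nabla\fB|+O(\eps^2)$. Put $x_\pm=x\pm\eps u(x)$. By \eqref{eq:change}, $\int w\,(\psi(x_+)-\psi(x_-))=O(\eps^2)$. Therefore
\[
R_\eps(f)-R_\eps(\fB)\ge\int w\Big(\max_{B_x}f-f(x_+)\Big)dx-C\eps^2.
\]
Let $v=P(x)\nabla f(x_+)$, and let $s>0$ be a small constant. Then $\sgn(u+sv)=u+sv+O(s^2|v|^2)$. Since $|\nabla f|\le C$ and $|\nabla^2f|\le C/\eps$,
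\[
f\big(x+\eps\sgn(u+sv)\big)-f(x_+)\ge\eps(s-Cs^2)|v|^2\ge c\eps|v|^2.
\]
As $v=(P\nabla\psi)(x_+)+O(\eps)$, another use of \eqref{eq:change} finishes the proof.\qed

\paragraph{Proof of Lemma~\ref{lem:flow}}
Call a family of maps $\psi\mapsto\Tc_\eps(\psi)$ \emph{regular} if there is an integer $r$ with the following property: for every $j$, the map is bounded and Lipschitz from each bounded subset of $C^{j+r}$ into $C^j$, uniformly for small $\eps$. Regularity is preserved by sums, products, derivatives, and composition with smooth functions whose derivatives are bounded on the relevant range. It is also preserved by composition with $\mathrm{id}+\eps\Tc_\eps(\psi)$ or its inverse. These facts follow from the chain rule and the inverse function theorem. Below, $\Tc$ denotes a regular map that may change from one occurrence to the next.

Let $f=\fB+\eps\psi$. Taylor's formula in \eqref{eq:rec} gives $\Delta_k=s_ku+\eps\Tc(\psi)$ by induction. So $z=x-y\eps u+\eps^2\Tc(\psi)$, and the joint density $\rho_y^f$ of $(z,y)$ satisfies
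\[
\frac{\rho_y^f}{\rho_y}=1+y\eps\,\frac{\dv(\rho_yu)}{\rho_y}+\eps^2\Tc(\psi).
\]
Also $\sigma(-yf)/\sigma(-y\fB)=1-y\eps\psi\,\sigma(y\fB)+\eps^2\Tc(\psi)$. The measure $F(f)$ has density $-\sum_yy\,\sigma(-yf)\rho_y^f$, so \eqref{eq:balance} yields
\[
F(\fB+\eps\psi)=\eps w\big(\psi-\Gamma+\eps\Tc(\psi)\big).
\]
The map $\theta\mapsto(G_\eps*\theta-\theta)/\eps$ is regular. Hence there is a regular map $\Tc_1$ such that
\[
F(f_0+\eps G_\eps*\theta)=\eps w\big(\theta+g-\Gamma+\eps\Tc_1(\theta)\big).
\]

Put $\theta^0=0$ and
\[
\theta^{i+1}(t)=-\int_0^twe^{-w(t-s)}\big(g-\Gamma+\eps\Tc_1(\theta^i(s))\big)\,ds.
\]
We have $|\nabla^j(we^{-wt})|\le C_jw(1+wt)^je^{-wt}$, and the integral of this bound over $t\ge0$ is a constant. By induction on $i$, for every $j$ and uniformly in $t$,
\[
\|\theta^i\|_{C^j}\le C,\qquad\|\theta^{i+1}-\theta^i\|_{C^j}\le C\eps^i,\qquad\|\theta^1-(\psi_t-g)\|_{C^j}\le C\eps.
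\]
Take $i=\lceil p\rceil$ and $\bar f=f_0+\eps G_\eps*\theta^i$. This gives the $C^2$ estimate. Since
\[
\partial_t\theta^i=-w\big(\theta^i+g-\Gamma+\eps\Tc_1(\theta^{i-1})\big),
\]
we have $|\theta^i|\le Cwt$, and so $\bar f-f_0\in\Hc$. Moreover,
\[
\big|\eps\,\partial_t\theta^i+F(\bar f)\big|=\eps^2w\,\big|\Tc_1(\theta^i)-\Tc_1(\theta^{i-1})\big|\le C\eta w.
\]
The iterates are Lipschitz in $t$ with values in each $C^j$, so $|\partial_t\theta^i(t)-\partial_t\theta^i(s)|\le Cw|t-s|$. Integrating over $[t,t+\eta]$ gives the last claim.\qed

\paragraph{Proof of Lemma~\ref{lem:mono}}
Since $\Sc$ is convex, it suffices to bound from below, at an arbitrary $f\in\Sc$, the derivative $Q=\frac d{ds}\big|_{s=0}\langle F(f+se),e\rangle$. Lemma~\ref{lem:attack} applies with $\omega=O(\eps)$, and gives $Q=Q_1+Q_2$ with
\begin{align*}
Q_1&=\sum_y\int\rho_y(x)\,\sigma'(f(z))\big(e(z)+\nabla f(z)\cdot z'\big)e(z)\,dx,\\
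Q_2&=\eps\sum_y\sum_k\int\rho_y(x)\,\sigma(-yf(z))\,\nabla e(z)^TM_k\nabla e(z_k)\,dx.
\end{align*}
All the maps $x\mapsto z_k$ satisfy \eqref{eq:change}. Because $\nabla f(z)^TM_k=O(\eps)$, we get from \eqref{eq:balance}
\[
Q_1\ge(1-C\eps)\|e\|_w^2-C\eps^2\|e\|_w\|\nabla e\|_w.
\]

For $Q_2$, put $v=P\nabla e$. Both $u(z)^TM_k$ and $M_ku(z_k)$ are $O(\eps)$. Since $M_k$ annihilates $\nabla f(z_k)$,
\[
u(z)^TM_ku(z_k)=u(z)^TM_k\big(u(z_k)-\sgn\nabla f(z_k)\big)=O(\eps^2).
\]
Splitting $\nabla e$ into $v$ and its component along $u$, we find
\begin{align*}
\nabla e(z)^TM_k\nabla e(z_k)=\frac{\nu_k\,v(z)\cdot v(z_k)}{|\nabla\fB(z)|}
&+O(\eps)\big(|v(z)||\nabla e(z_k)|+|\nabla e(z)||v(z_k)|\big)\\
&+O(\eps^2)|\nabla e(z)||\nabla e(z_k)|.
\end{align*}
Let $\Phi_s$ be the flow of the vector field $u$, and let $l_k=1-s_k$. Then $z_k=\Phi_{y\eps l_k}(z)+O(\eps^2)$. Every convex combination of these two maps of $x$ satisfies \eqref{eq:change}. Integrating $\nabla v$ along the segment between them gives
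\[
\big\|v(z_k)-v(\Phi_{y\eps l_k}(z))\big\|_w\le C\eps^2\|\nabla v\|_w.
\]

Now consider the strongly continuous unitary group on $L^2(W\,dx)$ given by
\[
U_sv=(v\circ\Phi_s)\Big(\frac{(W\circ\Phi_s)\det D\Phi_s}{W}\Big)^{1/2}.
\]
For $|s|\le\eps$ we have $v\circ\Phi_s=(1+O(\eps))U_sv$. Also $\rho_y(x)\sigma(-yf(z))=(1+O(\eps))w(z)$. Changing variables from $x$ to $z$, we obtain
\[
Q_2\ge\eps\Big\langle v,\sum_k\nu_k(U_{\eps l_k}+U_{-\eps l_k})v\Big\rangle_{L^2(W)}
-C\big(\eps^2\|v\|_w\|\nabla e\|_w+\eps^3\|\nabla e\|_w^2+\eps^3\|v\|_w\|\nabla v\|_w\big).
\]
By Stone's theorem, $U_s=e^{isA}$ with $A$ self-adjoint on the complexified space. The operator in the bracket is thus $2m(\eps A)\ge2m_*$, and the first term is at least $c\eps\|v\|_w^2$. Since $|\nabla v|\le C(|\nabla e|+|\nabla^2e|)$, Young's inequality gives
\begin{equation}\label{eq:garding}
Q\ge\tfrac34\|e\|_w^2-C\big(\eps^3\|\nabla e\|_w^2+\eps^5\|\nabla^2e\|_w^2\big).
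\end{equation}

It remains to absorb the last two terms. On a cube of side $l$, for integers $j<s$, the interpolation inequality for $L^2$ norms reads
\[
\|\nabla^je\|^2\le C_s\,l^{-2j}\big(\|e\|^2+l^{2s}\|\nabla^se\|^2\big).
\]
Tile $\R^d$ by cubes of side $l=\eps^{9/8}$. The weight $w$ is bounded, and varies by a bounded factor on each cube. Summing over cubes and using \eqref{eq:rkhs}, we get for $j=1,2$
\[
\eps^{2j+1}\|\nabla^je\|_w^2\le C_s\,\eps^{1/2}\big(\|e\|_w^2+\eps^{s/4}\|e\|_\Hc^2\big).
\]
Choose $s\ge\max(3,4M)$ and insert this in \eqref{eq:garding}.\qed

\paragraph{Proof of Theorem~\ref{thm:above}}
Let $\bar f_n=\bar f(n\eta)$ and $e_n=f_n-\bar f_n\in\Hc$, so that $e_0=0$. Let $S$ be the first $n$ with $\|e_n\|_\Hc>\eps^{d/2+2}$. For $n<S$, \eqref{eq:rkhs} gives $\|\nabla^je_n\|_\infty\le C\eps^{2-j}$ for $j\le2$. Hence $f_n,\bar f_n\in\Sc$ for a suitable $C_1$.

Both $f_{n+1}-f_n$ and $\bar f_{n+1}-\bar f_n$ have $\Hc$-norm at most $C\eta\eps^{-d/2}$. Let $\E_n$ denote expectation given the first $n$ samples. For $n<S$, Lemma~\ref{lem:flow} and Lemma~\ref{lem:mono} with $M=p$ give
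\begin{align*}
\E_n\|e_{n+1}\|_\Hc^2&\le\|e_n\|_\Hc^2-2\eta\langle F(f_n)-F(\bar f_n),e_n\rangle+C\eta^2\|e_n\|_\Hc+C\eta^2\eps^{-d}\\
&\le\|e_n\|_\Hc^2+C\eta^2\eps^{-d}.
\end{align*}
Thus $\E\|e_{n\wedge S}\|_\Hc^2\le Cn\eta^2\eps^{-d}$, and $\P(S\le n)\le Cn\eta^2\eps^{-2d-4}$. This is at most $C\eps$ when $n\eta\le\eps^{2d+5-p}$. Before $S$, the two claims follow from Lemma~\ref{lem:flow} and Lemma~\ref{lem:risk}(a).\qed

\paragraph{Proof of Lemma~\ref{lem:frozen}}
With $x=\eps X'$,
\[
V(f)(\eps X)=\sum_y\int\rho_y(\eps X')\,y\,\sigma(-yf(z))\,G(X-z/\eps)\,dX'.
\]
Differentiate along $f_s=f+se$, $0\le s\le1$. Lemma~\ref{lem:attack} applies with $\omega\le C(\eps+\|E\|_{C^2})$. The derivative of the factor $\sigma(-yf_s(z))$ contributes $O(\eps\|E\|_{C^1})$. The derivative of $G$ contributes
\[
\sum_y\sum_k\int\rho_y(\eps X')\,\sigma(-yf_s(z))\,\nabla G(X-z/\eps)^TM_k\nabla E(z_k/\eps)\,dX'.
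\]
Let $W,P,u$ be evaluated at $x_0$, and put $\omega'=\omega+\eps|X'-X_0|$. Then
\[
\rho_y(\eps X')\,\sigma(-yf_s(z))\,M_k=\nu_kWP+O(\omega'),\qquad z_k/\eps=X'-ys_ku+O(\omega').
\]
Both $z/\eps$ and $X'-yu$ lie within distance one of $X'$. So these substitutions change the integrand by at most $C\omega'\|E\|_{C^2}(1+|X-X'|)^{-d-2}$, whose integral obeys the claimed bound. What remains is
\[
W\sum_y\sum_k\nu_k\int\nabla G(X-Z)^TP\,\nabla E\big(Z+y(1-s_k)u\big)\,dZ.
\]
This is the Fourier multiplier \eqref{eq:symbol} applied to $E$. Derivatives in $X$ fall on $G$ and are estimated in the same way.\qed

\paragraph{Proof of Theorem~\ref{thm:below}}
Put
\[
\beta=\gamma/4,\qquad\iota=\beta/8,\qquad h=\eta/\eps,\qquad\mu=h\eps^{-d},\qquad A_n=\sqrt\mu\,e^{\Lambda nh}.
\]
Let $n_*$ be the first $n$ with $A_n\ge\eps^\beta$. Then $n_*\eta$ has the stated value, $A_{n_*}\le2\eps^\beta$, and $1\le n_*h\le(p/\Lambda)\log(1/\eps)$. We consider only $n\le n_*$. The letter $\varpi$ stands for any bound of the form $C\log^C(1/\eps)$.

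Write $f_n-\bar f(n\eta)=\eps E_n(\cdot/\eps)$. By Lemma~\ref{lem:flow}, $E_0=0$ and
\begin{equation}\label{eq:En}
E_{n+1}=E_n+h\big[V(f_n)-V(\bar f(n\eta))+G_\eps*r_{n\eta}\big](\eps\,\cdot)+\zeta_{n+1}.
\end{equation}
Here $\zeta_{n+1}$ is the function $\mu\,y\,\sigma(-yf_n(z))\,G(\cdot-z/\eps)$ minus its conditional mean.

\medskip\noindent\emph{Step 1: the frozen propagator.}
For a base point $x_0=\eps X_0$, let $T_n=(I+h\lambda(x_0,D))^n$. The symbols $\lambda(x_0,\cdot)$ are real and form a bounded subset of the Schwartz space, and $\frac12\le1+h\lambda\le e^{\Lambda h}$. So each derivative of $(1+h\lambda)^n-1$ is bounded by $\varpi e^{\Lambda nh}$ times a rapidly decreasing function of $\xi$. Hence $T_n$ is the identity plus convolution with a kernel $t_n$, and uniformly in $x_0$,
\begin{equation}\label{eq:kernel}
|t_n(X)|+\max_{i\le3}|\nabla^iT_nG(X)|\le\varpi e^{\Lambda nh}(1+|X|)^{-d-2}.
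\end{equation}
Define $Z_n^{X_0}=\sum_{j=1}^nT_{n-j}\zeta_j$.

\medskip\noindent\emph{Step 2: an upper bound for the noise.}
Fix $n$, $X_0$, $X$, and a partial derivative $\partial$ of order at most three. Then $\partial Z_n^{X_0}(X)$ is a sum of martingale differences $D_j$. By \eqref{eq:kernel}, $|D_j|\le\varpi\sqrt\mu A_n$. Since $|z-x|\le\eps$ always holds and $\mu\eps^d=h$,
\[
\sum_j\E_{j-1}D_j^2\le\varpi\mu^2\eps^d\bar\rho(X)\sum_je^{2\Lambda(n-j)h}\le\varpi\bar\rho(X)A_n^2,
\]
where $\bar\rho(X)=\int\rho(\eps X')(1+|X-X'|)^{-d-2}dX'$. This function is bounded, and $\int\bar\rho\le C\eps^{-d}$. The Burkholder--Rosenthal inequality \cite[Theorem 2.12]{HH} states that for $r\ge2$,
\[
\E\Big|\sum_jD_j\Big|^r\le C_r\,\E\Big(\sum_j\E_{j-1}D_j^2\Big)^{r/2}+C_r\sum_j\E|D_j|^r.
\]
Here the right side is at most $\varpi\bar\rho(X)A_n^r$.

Let $B(X_0)$ be the ball of radius $\sqrt d$ around $X_0$, and take $r>d$. Sobolev's inequality on these balls gives
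\[
\sum_{X_0\in\mathbb Z^d}\E\|Z_n^{X_0}\|_{C^2(B(X_0))}^r\le\varpi\eps^{-d}A_n^r.
\]
We have $n_*\le\eps^{-p}$. Choose $r$ with $\iota r>d+p$. By Markov's inequality, the event
\[
\Omega=\big\{\|Z_n^{X_0}\|_{C^2(B(X_0))}\le\eps^{-\iota}A_n\ \text{ for all }n\le n_*,\ X_0\in\mathbb Z^d\big\}
\]
has probability tending to one.

\medskip\noindent\emph{Step 3: the nonlinear terms.}
We claim that on $\Omega$, for all $n\le n_*$ and all $X_0\in\R^d$,
\begin{equation}\label{eq:boot}
\|E_n\|_{C^2}\le2\eps^{-\iota}A_n,\qquad\|E_n-Z_n^{X_0}\|_{C^2(B(X_0))}\le\eps^{4\iota}A_n.
\end{equation}
This is clear for $n=0$. Suppose it holds at all earlier steps. Then Lemma~\ref{lem:frozen} applies at those steps, and \eqref{eq:En} becomes
\[
E_{j+1}=(I+h\lambda(x_0,D))E_j+\zeta_{j+1}+hY_j.
\]
The remainder $Y_j$ and its first two derivatives are bounded at $X$ by
\[
C\big(\eps^{1-\iota}A_j(1+|X-X_0|)+\eps^{-2\iota}A_j^2+\eta\big).
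\]
Therefore $E_n-Z_n^{X_0}=h\sum_{j<n}T_{n-1-j}Y_j$, and \eqref{eq:kernel} bounds its $C^2(B(X_0))$ norm by
\[
\varpi A_n\big(\eps^{1-\iota}+\eps^{\beta-2\iota}+\eta/\sqrt\mu\big)\le\varpi\eps^{6\iota}A_n.
\]
This proves the second inequality in \eqref{eq:boot}. The first follows by taking $X_0\in\mathbb Z^d$, since those balls cover $\R^d$.

\medskip\noindent\emph{Step 4: a lower bound for the noise.}
Let $\iota'=\iota\Lambda/p$. By continuity there are fixed balls $\mathcal D$ and $\Xi$ such that $\lambda\ge\Lambda-\iota'/2$ on $\mathcal D\times\Xi$. On this set $1+h\lambda\ge e^{(\Lambda-\iota')h}$.

Fix $x_0\in\mathcal D$ and a unit vector $v\perp u(x_0)$. Put $A=A_{n_*}$ and $H_j=v\cdot\nabla T_{n_*-j}G$. The variable $J=v\cdot\nabla Z_{n_*}^{X_0}(X_0)$ is the sum over $j$ of
\[
\mu\,y\,\sigma(-yf_{j-1}(z))\,H_j(X_0-z/\eps),
\]
each term centered by its conditional mean.

On $\Omega$, Lemma~\ref{lem:attack} and \eqref{eq:boot} give $z/\eps=X'-yu(x_0)+O(\eps^{7\iota}+\eps|X'-X_0|)$ for a sample $x=\eps X'$. They also give $f_{j-1}(z)=\fB(x)+O(\eps)$. By \eqref{eq:balance}, $\sum_y\rho_y\sigma(-y\fB)^2=w$. Hence, by \eqref{eq:kernel}, the $j$-th term has conditional variance
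\[
\mu^2\eps^d\Big(w(x_0)\|H_j\|_{L^2}^2+O\big(\varpi\eps^{7\iota}e^{2\Lambda(n_*-j)h}\big)\Big).
\]
The square of the conditional mean carries an extra factor $\eps^d$ and is included in the error. So on $\Omega$ the conditional variances add up to $\Sigma^2+O(\varpi\eps^{7\iota}A^2)$, where
\[
\Sigma^2=\mu h\,w(x_0)\sum_j\|H_j\|_{L^2}^2
\]
is deterministic. Plancherel's formula, restricted to $\Xi$, gives $\|H_j\|_{L^2}^2\ge ce^{2(\Lambda-\iota')(n_*-j)h}$. Keeping the terms with $j\le1/h$, we get
\[
\Sigma^2\ge c\mu e^{2(\Lambda-\iota')n_*h}\ge c\eps^{2\iota}A^2.
\]

We use the martingale central limit theorem \cite[Corollary 3.1]{HH} in the following form: if the differences of a martingale array are bounded by constants tending to zero, and their conditional variances add up to $1+o(1)$ in probability, then the sums converge in law to $\mathcal N(0,1)$. The differences of $J$ are at most $\varpi\sqrt\mu A=o(\Sigma)$. So $J/\Sigma$ converges in law to $\mathcal N(0,1)$, and $\P(|J|\ge\eps^{2\iota}A)\to1$.

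Let $\psi=f_{n_*}-\fB$. Then $\nabla\psi(x_0)=\nabla E_{n_*}(X_0)+O(\eps)$. Together with \eqref{eq:boot} and $2\iota+\beta<3\beta/2$, this shows that
\[
\P\big(|P(x_0)\nabla\psi(x_0)|\ge\eps^{3\beta/2}\big)\to1\qquad\text{for each }x_0\in\mathcal D.
\]
By Fubini's theorem, dominated convergence and Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:half}
|P\nabla\psi|\ge\eps^{3\beta/2}\quad\text{on at least half of }\mathcal D.
\end{equation}

\medskip\noindent\emph{Step 5: the two risks.}
On $\Omega$, \eqref{eq:boot} shows that $\psi$ satisfies the hypotheses of Lemma~\ref{lem:risk}(b). By \eqref{eq:half},
\[
R_\eps(f_{n_*})-R_\eps^*\ge c\eps^{1+3\beta}-C\eps^2\ge\eps^{1+\gamma}.
\]

For the training loss we use the regret inequality of online gradient descent, as in \cite{gao}, but keep its final term. Let $\bar\ell_n=\sup_{|\delta|\le\eps}\phi(yf_0(x+\delta))$ for the sample drawn in iteration $n$. Expanding the square and using convexity of $\phi$,
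\[
\|f_{n+1}-f_0\|_\Hc^2\le\|f_n-f_0\|_\Hc^2-2\eta(\ell_n-\bar\ell_n)+\eta^2G_\eps(0).
\]
Summing over $n$ gives
\[
\frac1{n_*}\sum_{n<n_*}\ell_n\le\frac1{n_*}\sum_{n<n_*}\bar\ell_n-\frac{\|f_{n_*}-f_0\|_\Hc^2}{2n_*\eta}+C\eta\eps^{-d}.
\]
The $\bar\ell_n$ are independent, with mean $R_\eps(f_0)=R_\eps^*+O(\eps^2)$ by Lemma~\ref{lem:risk}(a). Their variance is bounded, because $\bar\ell_n=\phi(y\fB(x))+O(\eps)$ and $\rho_y\phi(y\fB)^2=\rho_y\log^2(\rho_y/\rho)\le C\rho$. Since $n_*\ge\eps^{1-p}\ge\eps^{-5}$, Chebyshev's inequality shows that their average is at most $R_\eps^*+C\eps^2$ with probability tending to one.

Finally, \eqref{eq:rkhs} and \eqref{eq:half} give
\[
\|f_{n_*}-f_0\|_\Hc^2\ge c\eps^2\|\nabla(f_{n_*}-f_0)\|_{L^2}^2\ge c\eps^{2+3\beta}.
\]
As $n_*\eta\le C\eps\log(1/\eps)$, the average training loss is at most
\[
R_\eps^*+C\eps^2-\frac{c\eps^{1+3\beta}}{\log(1/\eps)}\le R_\eps^*-\eps^{1+\gamma}.
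\]
This completes the proof.\qed

\end{document}
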